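# The Price of Sampling with Replacement in Nonconvex Learning under Heavy-Tailed Noise: Tight Rates for Gradient Norm and Goldstein Stationarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic optimizers are commonly analyzed as drawing examples with replacement from a training set of size $n$. For nonconvex losses with heavy-tailed gradients, the known population guarantees in this model are polynomially weaker than those for $n$ fresh examples. We determine the exact dimension-independent rates under a finite $p$th moment, $p\in(1,2]$. For smooth losses, optimally tuned clipped SGD and normalized SGD, with mini-batches or momentum, have population gradient norm $\Theta(n^{-(p-1)/(5p-4)})$. For nonsmooth losses, online-to-nonconvex conversion has population Goldstein stationarity $\Theta(n^{-(p-1)/(3p-2)})$. The upper bounds improve those obtained from algorithmic stability. The lower bounds hold for a class of heavy-ball methods that choose stepsizes, momentum, clipping thresholds, batch sizes and the output iterate adaptively. Hence none of these devices recovers the single-pass rate.

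## 1 Introduction

A learning problem specifies a loss $f(x;\xi)$ and an unknown distribution $\mathcal D$. The learner receives independent examples $S=\{\xi_1,\dots,\xi_n\}$ from $\mathcal D$. The population and empirical risks are
$$F(x)=\mathbb E_{\xi\sim\mathcal D}[f(x;\xi)],\qquad F_S(x)=\frac1n\sum_{i=1}^n f(x;\xi_i),\qquad x\in\mathbb R^d .$$
The standard way to obtain unbiased gradients of $F_S$ is to draw indices uniformly with replacement. For nonconvex losses, the goal is an output that is nearly stationary for $F$. This is measured by the gradient norm in the smooth case and by Goldstein stationarity in the nonsmooth case.

Chen, Wei, Yuan and Luo (2026) studied this goal when the gradient noise has only a finite $p$th moment. Using algorithmic stability, they proved dimension-independent guarantees for clipped SGD, three versions of normalized SGD, and online-to-nonconvex conversion (O2NC). Each guarantee is polynomially weaker than what the same algorithm achieves in one pass over the data. Yet their tunings make only $o(n)$ draws, so almost every draw is a new example.

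Do the few repeated draws really cost anything, and if so, how much? For convex Lipschitz losses they cost only a constant factor (Koren et al., 2022). We show that for nonconvex losses the cost is polynomial, and we find its exponent.

- **Lower bounds.** We prove population lower bounds for every heavy-ball method with adaptive nonnegative coefficients, excluding only tunings that are exponentially small or large in a power of $n$. The method may make many passes and may choose its output after seeing the whole run.
- **Smooth losses.** Clipped SGD and all three normalized methods attain the lower bound, with no logarithmic loss and no bounded-gradient assumption. Clipping and normalization therefore have the same optimal exponent, although their stability bounds differ.
- **Nonsmooth losses.** O2NC attains the corresponding lower bound for Goldstein stationarity.

**Table 1.** Exponents $a$ in the population rate $n^{-a}$. Values at $p=2$ are in parentheses.

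| Method | Chen et al. (2026), upper bound | This paper, **tight** | One pass without replacement |
|---|---|---|---|
| Clipped SGD | $\frac{p-1}{9p-6}\ (\frac1{12})$ | $\frac{p-1}{5p-4}\ (\frac16)$ | $\frac{p-1}{3p-2}\ (\frac14)$ |
| Normalized SGD, three versions | $\frac{p-1}{7p-6}\ (\frac18)$ | $\frac{p-1}{5p-4}\ (\frac16)$ | $\frac{p-1}{3p-2}\ (\frac14)$ |
| O2NC | $\frac{p-1}{3p-1}\ (\frac15)$ | $\frac{p-1}{3p-2}\ (\frac14)$ | $\frac{p-1}{2p-1}\ (\frac13)$ |

One rule explains both new exponents. Reaching accuracy $\epsilon$ takes $K$ descent stages, where $K\asymp\epsilon^{-2}$ for smooth losses and $K\asymp\epsilon^{-1}$ for Goldstein stationarity. Each stage takes $B\asymp\epsilon^{-p/(p-1)}$ gradients. One pass needs $KB$ examples, whereas sampling with replacement needs $K^2B$.

Section 2 discusses earlier work. Sections 3 and 4 treat the smooth and nonsmooth cases, and Section 5 concludes.

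## 2 Related Work

### 2.1 Stability and Sampling with Replacement

Uniform stability is due to Bousquet and Elisseeff (2002) and was applied to SGD by Hardt et al. (2016). Lei (2023) introduced stability in gradients and obtained the population rate $O(n^{-1/6})$ for SGD under second-moment gradient bounds. Chen et al. (2026) extended this approach to heavy tails and to Goldstein stationarity. These are upper bounds. Our upper bounds instead use an observation of Koren et al. (2022): a draw with replacement is a mixture of a fresh example and a previously seen one.

### 2.2 Lower Bounds on Generalization

Recording the training set in the iterate is an established technique in nonsmooth convex optimization (Amir et al., 2021; Koren et al., 2022; Livni, 2024). So is the use of exponentially many nearly orthogonal directions (Feldman, 2016). We use both. The closest published lower bound we know is that of Vansover-Hager et al. (2025). It concerns the excess risk of constant-stepsize SGD with replacement after order $n\log n$ steps, when the whole training set has been seen. Our losses are smooth, the algorithm is adaptive, and a vanishing fraction of recorded examples suffices.

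### 2.3 Nonconvex Optimization under Heavy-Tailed Noise

The last column of Table 1 is known (Zhang et al., 2020; Hübler et al., 2025; Liu and Zhou, 2025; Liu, 2026). Our descent arguments follow these works, Cutkosky and Mehta (2020), and Cutkosky et al. (2023). Our hard instance contains a zero-chain in the sense of Carmon et al. (2020). Slowing a chain by rare events comes from Arjevani et al. (2023). Noise that usually points the wrong way was used against normalized SGD by Hübler et al. (2025). We need every individual loss to be smooth, so we use additive noise on a single coordinate that the chain forces to oscillate.

## 3 Population Bounds for the Smooth Case

### 3.1 The Smooth Problem Setting

Write $q=p/(p-1)\ge2$ and $\mathrm{clip}_\gamma(g)=\min\{1,\gamma/\|g\|\}\,g$. Algorithms start at $x_0=0$ and return $A(S)$. The letter $C$ denotes absolute constants that may change from line to line. We use the assumptions of Chen et al. (2026).

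**Assumption 1.** $\mathbb E_S[F_S(0)-\inf_x F_S(x)]\le\Delta$. This implies $F(0)-\inf F\le\Delta$.

**Assumption 2.** Every $f(\cdot;\xi)$ is $L$-smooth, and $\mathbb E_\xi\|\nabla f(x;\xi)-\nabla F(x)\|^p\le\sigma^p$ for all $x$.

**Definition 3.** A *heavy-ball method of resolution $Q\ge1$* starts from $x_{-1}=x_0=0$ and makes $T\le Q$ steps. At step $t$ it chooses a point $z_t$ on the segment $[x_{t-1},x_t]$ and a batch size $b_t\ge1$. It receives $g_{t,j}=\nabla f(z_t;\xi_{i_{t,j}})$ for $j\le b_t$, where the indices are independent and uniform on $[n]$. It then sets
$$x_{t+1}=x_t+\beta_t(x_t-x_{t-1})-\sum_{j=1}^{b_t}\alpha_{t,j}\,g_{t,j},\qquad \beta_t\ge0,\qquad \alpha_{t,j}\ge\frac1{Q(1+G_t)},$$
where $G_t$ is the largest gradient norm received so far. The output is any point of the polygonal path through $x_0,\dots,x_T$. Every choice may depend on the gradients already received and on private randomness. The indices are not revealed.

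Clipped SGD,
$$x_{t+1}=x_t-\eta\,\mathrm{clip}_\gamma(\nabla f(x_t;\xi_{i_t})),\tag{1}$$
is such a method with $Q=\max\{T,1/\eta,1/(\eta\gamma)\}$. So is normalized SGD,
$$m_t=\beta m_{t-1}+\frac{1-\beta}{b}\sum_{j=1}^b\mathrm{clip}_\gamma(\nabla f(x_t;\xi_{i_{t,j}})),\qquad x_{t+1}=x_t-\eta\frac{m_t}{\|m_t\|},\tag{2}$$
where $m_{-1}=0$, $\beta\in[0,1)$ and $\gamma\in(0,\infty]$. When $m_t=0$, replace the denominator by $\min\{1,\gamma\}$. Since $\|m_t\|\le\min\{\gamma,G_t\}$, we may take $Q=\max\{T,b/(\eta(1-\beta))\}$. Update (2) includes the mini-batch, momentum and clipped-momentum versions. Definition 3 also covers stepsize schedules, Polyak momentum and AdaGrad-Norm.

### 3.2 Lower Bound for the Smooth Case

**Theorem 4.** Fix $p\in(1,2]$ and $L,\sigma,\Delta>0$. There are $c,n_0>0$, depending only on these, with the following property. Let $n\ge n_0$ and $d\ge Cn^2$. For every heavy-ball method of resolution at most $\exp(n^c)$, some instance satisfying Assumptions 1 and 2 has
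$$\mathbb E\|\nabla F(A(S))\|\ge c\,n^{-\frac{p-1}{5p-4}}.$$

Both this theorem and its nonsmooth counterpart follow by rescaling one construction.

**Proposition 5.** There are absolute constants $\kappa,C_*>0$ with the following property. Let $K$ be an integer and suppose that
$$1/\kappa\le K\le B,\qquad 4B\log B\le n\le\kappa K^2B,\qquad \log(QB)\le\kappa K.\tag{3}$$
For every heavy-ball method of resolution $Q$ in dimension $d\ge C_*n^2$, there is an instance such that:

- (a) Assumption 2 holds with $L=C_*$ and $\sigma=C_*B^{1/q}$;
- (b) $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz with $(\mathbb E L(\xi)^p)^{1/p}\le C_*(K+B^{1/q})$;
- (c) Assumption 1 holds with $\Delta=C_*K$;
- (d) $\mathbb P(\|\nabla F(A(S))\|\ge1/2)\ge2/5$.

The instance is a chain of $2K$ stages. Its first half forces about $KB$ draws, which leave tiny records in the iterate. During the second half, negative curvature magnifies these records. Far from the origin, some recorded examples then return gradients of size $K$. They form about a $1/K$ fraction of the training set but have negligible population mass. The method cannot distinguish them from a real heavy tail of mass about $1/K$.

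*Proof.* The proof has five steps. Throughout, $\kappa$ is taken sufficiently small.

**Step 1: Construct the losses.**

Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Let $\psi(r)=\int_0^r\chi(s)\chi(4-s)\,ds$. Then $0\le\psi\le4$ and $0\le\psi'\le1$, with $\psi'=1$ on $[1,3]$ and $\psi'=0$ outside $(0,4)$. Put
$$\Gamma(r,s)=-\chi(s)\psi(r+1)-2\psi(s/2+2),\qquad D=1+\sup|\partial_s\Gamma|.$$
The derivative $\partial_s\Gamma$ is nonpositive, is at most $-1$ for $|s|\le2$, and vanishes for $|s|\ge4$. Define an even function $V$ and functions $h,\Psi$, all zero at $0$, by
$$\begin{aligned}
V'(s)&=\chi(s-1)+(D-1)\chi(s-4)&&(s\ge0),\\
h'(s)&=-1+\chi((s-4)/B)&&(s\in\mathbb R),\\
\Psi'(s)&=\min\{s,\,1,\,(2K+1-s)_+\}&&(s\ge0).
\end{aligned}$$

For $U\subseteq[m]$ and $z\in\mathbb R^m$, let
$$\Lambda_U(z)=1-\chi\big(5\|\chi(z)-\mathbf 1_U\|^2\big),$$
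where the inner $\chi$ acts coordinatewise. For fixed $m$ the supports are disjoint, because $2/\sqrt5<1$. On the support, $\|\chi(z)-\mathbf 1_U\|^2$ has a bounded gradient and a bounded diagonal Hessian. Hence the gradient and Hessian of $\Lambda_U$ have norm at most $C$, for every $m$. We use three further facts.

- $\partial_i\Lambda_U(z)=0$ whenever $z_i\notin(0,1)$.
- $\Lambda_U(z)\ne0$ implies $z_i>0$ for all $i\in U$.
- If no coordinate of $z$ lies in $(0,1)$, then $\Lambda_U(z)=\mathbb 1\{U=\{i:z_i\ge1\}\}$.

Let $N=600n^2$. Choose unit vectors $\phi_U\in\mathbb R^{12N}$, for $U\subseteq[N]$, with pairwise inner products at most $1/2$. Normalized random sign vectors work by Hoeffding's inequality, since $4^Ne^{-12N/8}<1$. Put
$$\Phi_U(y)=\chi(\|y\|-1)\,\chi\big(20\langle y,\phi_U\rangle/\|y\|-18\big),\qquad \Phi_U(0)=0.$$
These functions have gradients and Hessians bounded by $C$. Their supports are disjoint, because $\|\phi_U+\phi_{U'}\|\le\sqrt3<1.8$. Near the ray through $\phi_U$, we have $\Phi_U(y)=\chi(\|y\|-1)$ and all other $\Phi_{U'}$ vanish.

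An example is a triple $\xi=(\iota,\zeta,\mu)$ with independent entries.

- The *identity* $\iota$ is uniform on $[N]$.
- The variable $\zeta$ equals $B$ with probability $1/B$ and $0$ otherwise. The example is *rare* in the first case and *ordinary* in the second.
- The *mark* $\mu$ is Bernoulli with mean $1/K$.

Write $x=(v,u,a,y,w)\in\mathbb R^{2K}\times\mathbb R\times\mathbb R^N\times\mathbb R^{12N}\times\mathbb R$. Any further coordinates are unused. The loss is the sum of
$$\begin{aligned}
f_{\rm chain}&=-C_v\sum_{j=1}^{2K}\psi(v_j)+\sum_{j=1}^{2K}\Lambda_{[j-1]}(v-2\cdot\mathbf 1)\,\Gamma(v_j,(-1)^ju)+V(u)+D(\zeta-1)h(u),\\
f_{\rm write}&=-\omega^2\,\mathbb 1\{\zeta=0\}\,\big[1-\chi((v_K-\theta)/\omega)\big]\,\psi(a_\iota+1),\\
f_{\rm read}&=-\omega^6\chi(v_{K+1}-1)\sum_{U\subseteq[N]}\Lambda_U(a/\omega^3)\,\psi(\langle y,\phi_U\rangle+1),\\
f_{\rm grow}&=-\Psi(\|y\|),\\
f_{\rm test}&=V(w)-3K^2\,\psi(w/K+2)\sum_{U\subseteq[N]}I_U(\xi)\,\Phi_U(y/K).
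\end{aligned}$$
Here $[0]=\emptyset$, the integer $1/\omega$ is fixed in Step 2, and $\theta\in\{1,1+\omega,\dots,2-\omega\}$. Apart from the first sum, all terms together have $v_j$-derivative bounded by an absolute constant. We let $C_v$ exceed that constant by $1$.

The bits $I_U$ define two kinds of instance.

- In the *marked instance*, $I_U(\xi)=\mu\,\mathbb 1\{\zeta=0\}$.
- In *instance $k$*, for an integer $0\le k\le100n/K$, we set $I_U(\xi)=1$ exactly when $\iota$ is among the $\min\{k,|U|\}$ smallest elements of $U$.

For every $U$, these choices give
$$2\le3K\,\mathbb E I_U\le3\ \text{ (marked instance)},\qquad 3K\,\mathbb E I_U\le\tfrac12\ \text{ (instance $k$)}.\tag{4}$$

**Step 2: Verify (a), (b) and (c).**

Each term has a $C$-Lipschitz gradient. The first sum is separable, and the summands in each of the other sums have disjoint supports. The noise term satisfies $|\zeta-1|\,|h''|\le C$. The prefactors $\omega^2$, $\omega^6$ and $K^2$ compensate for the rescaled arguments. Finally, $\Psi'$ is $1$-Lipschitz and $0\le\Psi'(s)\le s$.

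Fix $x$, and let $U$ be the set with $y/K\in\operatorname{supp}\Phi_U$, or any set if there is none. Then
$$\|\nabla f(x;\xi)\|\le C\big(\sqrt K+\zeta+KI_U(\xi)\big).\tag{5}$$
The terms that depend on $\xi$ contribute at most $C(1+\zeta+KI_U(\xi))$. Since $\mathbb E\zeta^p=B^{p-1}$ and $\mathbb E(KI_U)^p\le K^{p-1}\le B^{p-1}$, we obtain (a) and (b).

By (5), all gradients have norm at most $CB$, whatever $\omega$ is. We take $1/\omega=\lceil C'QB\rceil$, with an absolute constant $C'$ large enough that
$$\alpha_{t,j}\ge\omega\qquad\text{and}\qquad Q\omega\le0.01.\tag{6}$$

For (c), note that $V(w)\ge V(0)$. Only two other parts of $F_S$ can vary by more than $CK$.

The first is the sum in $f_{\rm test}$, whose contribution lies between $-12K^2\max_U\frac1n\sum_iI_U(\xi_i)$ and $0$. In the marked instance, this maximum has mean at most $1/K$. In instance $k$, the sum $\sum_iI_U(\xi_i)$ is at most $k$ plus the number of pairs with equal identities. So the maximum has mean at most $(k+1)/n\le101/K$.

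The second is $V(u)+D(\bar\zeta-1)h(u)$, where $\bar\zeta=\frac1n\sum_i\zeta_i$. We have $V(u)\ge D(|u|-5)$, $|h(u)|\le|u|$ and $h\ge-(B+4)$. This part is therefore at least $-5D-D(B+4)(\bar\zeta-2)_+$. Let $X$ count the rare examples in $S$, and let $\nu=n/B\ge4\log B$ be its mean. Then
$$\mathbb E(\bar\zeta-2)_+\le\mathbb Ee^{X-2\nu}\le e^{(e-3)\nu}\le1/B.$$
This proves (c).

**Step 3: Show that the chain forces many draws.**

Unrolling Definition 3, every point of the path is a combination of the negative gradients received earlier. The weights are nonnegative and do not decrease along the path. By (6), a gradient received at step $t$ has weight at least $\omega$ from $x_{t+1}$ onward. The points $z_0,z_1,\dots$ occur along the path in this order.

For all $x$ and $\xi$, we have $|\partial_{v_j}f|\le2C_v$. If $v_j\in[1,3]$, then $\partial_{v_j}f\le-1$. Otherwise
$$\partial_{v_j}f=-C_v\psi'(v_j)-\Lambda_{[j-1]}(v-2\cdot\mathbf 1)\,\chi((-1)^ju)\,\psi'(v_j+1)\le0.\tag{7}$$
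Hence each $v_j$ is nondecreasing along the path.

Let $t_j$ be the first step at which some gradient has a nonzero $v_j$-component. Then $v_j=0$ up to $x_{t_j}$. If $t_j<\infty$, equation (7) gives
$$(-1)^ju(z_{t_j})>0,\qquad\text{and for } j\ge2,\qquad v_{j-1}(z_{t_j})>2,\quad t_{j-1}<t_j.\tag{8}$$
In particular, $v_j>0$ implies $v_{j-1}>2$ at every point of the path.

We next show that, at every point of the path,
$$\min_jv_j\le3\quad\Longrightarrow\quad\|\nabla F(x)\|\ge1.\tag{9}$$
This is immediate if some $v_j$ lies in $[1,3]$. Otherwise $\{i:v_i>3\}=[j-1]$ for some $j$ with $v_j\in[0,1)$. Put $s=(-1)^ju$. If $s\ge1$, then (7) gives $\partial_{v_j}F\le-1$. If $s\le1$, then $\mathbb E\zeta=1$ gives
$$(-1)^j\partial_uF=\partial_s\Gamma(v_j,s)+V'(s).$$
Both terms are nonpositive. The first is at most $-1$ for $s\ge-2$, and the second is at most $-1$ for $s\le-2$. This proves (9).

Ordinary examples satisfy $\partial_uf\ge0$ everywhere. Indeed, for $u\le4$ the noise term contributes $D$ and the rest contributes at least $-D$. For $u>4$ both contributions are nonnegative.

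Let $d_t=u(x_{t+1})-u(x_t)$. Since $\beta_t\ge0$, the pattern $d_{t-1}\le0<d_t$ requires a rare example in batch $t$. If $t_K<\infty$, the alternating signs in (8) give steps $s_1<\dots<s_K<t_K$ with $(-1)^jd_{s_j}>0$. The pattern then occurs in $(s_{j-1},s_j]$ for each even $j$. Therefore
$$t_K<\infty\quad\Longrightarrow\quad\text{at least $\lfloor K/2\rfloor$ rare draws occur before step $t_K$.}\tag{10}$$

**Step 4: Show that the iterate stores the drawn examples.**

Choose $\theta$ uniformly from its $1/\omega$ values, independently of everything else. Let $\tau$ be the first step with $v_K(z_\tau)>\theta$. Then $\tau\le t_{K+1}$, and $t_K<\tau$ if $\tau<\infty$. Let $W$ be the set of identities of the ordinary examples drawn before step $\tau$.

For $t<\tau$ we have $v_{K+1}(z_t)=0$. By induction, $y$ and $w$ stay zero, and $f_{\rm read}$, $f_{\rm grow}$ and $f_{\rm test}$ have zero gradient. So, up to and including the choice of $z_\tau$, the run agrees with a *reference run* on the loss
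$$f_{\rm chain}-\omega^2\mathbb 1\{\zeta=0\}\psi(a_\iota+1).$$
The reference run does not depend on $\theta$, on the marks, or on the kind of instance.

Let $\mathcal E$ be the event that the identities in $S$ are distinct and that either $\tau=\infty$ or
$$v_K(z_\tau)>\theta+\omega\qquad\text{and}\qquad|W|\ge100n/K.$$
We claim that $\mathbb P(\mathcal E)\ge0.98$. Extend the drawn indices to an infinite independent sequence, and put $m=\lceil200n/K\rceil\le201n/K$. Consider four bad events.

1. Two identities in $S$ coincide. This has probability at most $1/1200$.
2. One of the at most $Q$ reference queries has $v_K\in(\theta,\theta+\omega]$. This has probability at most $Q\omega\le0.01$.
3. At least $\lfloor K/2\rfloor$ of the first $m$ draws are rare. By Markov's inequality and (3), this has probability at most $3m/(BK)\le603\kappa$.
4. More than half of the first $m$ draws are rare or repeat an earlier index. This has probability at most $2(1/B+m/n)\le404\kappa$.

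Suppose none of these occurs and $\tau<\infty$. By (10), the first $m$ draws precede step $\tau$, so $|W|\ge m/2$. This proves the claim.

Now work on $\mathcal E\cap\{\tau<\infty\}$. We show by induction that every gradient received at a step $t\ge\tau$ has zero $a$-component, and that its $y$-component is a nonpositive multiple of $\phi_W$. By the induction hypothesis, up to $x_t$ the vector $a$ is nondecreasing and supported on $W$, and $y=\lambda\phi_W$ with $\lambda\ge0$. We check each term at $z_t$.

- The gradient of $f_{\rm write}$ vanishes, since $v_K(z_t)>\theta+\omega$.
- The gradient of $f_{\rm read}$ vanishes unless $v_{K+1}(z_t)>1$. In that case $t>t_{K+1}\ge\tau$, so $z_t$ lies at or after $x_\tau$. When an identity $\iota\in W$ was drawn, either $a_\iota>2$ already or the gradient had $a_\iota$-component $-\omega^2$. Hence $a_\iota(z_t)\ge\omega^3$. It follows that $\Lambda_U(a/\omega^3)=\mathbb 1\{U=W\}$, with zero gradient in $a$. The $y$-gradient is then a nonpositive multiple of $\phi_W$.
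- The $y$-gradients of $f_{\rm grow}$ and $f_{\rm test}$ at $\lambda\phi_W$ are nonpositive multiples of $\phi_W$.

This completes the induction. Thus $y=\lambda\phi_W$ along the whole path, and $\lambda$ is nondecreasing.

Suppose that $t_{2K}<\infty$, and let $\lambda_j$ be the value of $\lambda$ at $z_{t_j}$. We claim that $\lambda_{2K}\ge1$. Assume otherwise, and take $K+2\le j<2K$. By (8), $v_j(z_{t_{j+1}})>2$. So the gradients of steps $t_j,\dots,t_{j+1}-1$ have total weight at least $1/C_v$ at $z_{t_{j+1}}$. By $f_{\rm grow}$ and $f_{\rm read}$, each has component at most $-(\lambda_j+\omega^6)$ along $\phi_W$. Earlier weights do not decrease, so
$$\lambda_{j+1}+\omega^6\ge(1+1/C_v)(\lambda_j+\omega^6).$$
This yields $2>\omega^6(1+1/C_v)^{K-2}$. That contradicts (3), because $\log(1/\omega)\le C+\kappa K$ and $K\geq 1/\kappa$.

Consequently, at a point of the path with all $v_j>3$, we have $\lambda\ge1$. If also $\lambda\le2K$, then $\langle\nabla_yF,\phi_W\rangle\le-1$. If $\tau=\infty$, then $v_{K+1}=0$ throughout and (9) applies. So on $\mathcal E$, every point of the path satisfies
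$$\|\nabla F(x)\|\ge1\qquad\text{or}\qquad y=\lambda\phi_W\ \text{ with }\lambda\ge2K.\tag{11}$$

**Step 5: Compare the two kinds of instance.**

In the second case of (11),
$$\partial_wF=V'(w)-3K\,\psi'(w/K+2)\,\mathbb E_\xi I_W(\xi).$$
Recall that $|V'(w)|\le1$ for $|w|\le2$ and $|V'(w)|\ge1$ otherwise. Let $\hat w$ be the $w$-coordinate of $A(S)$. By (4) and (11), we have $\|\nabla F(A(S))\|\ge1/2$

- on $\mathcal E\cap\{|\hat w|\le2\}$ in the marked instance;
- on $\mathcal E\cap\{|\hat w|>2\}$ in instance $k$.

It remains to show that $\hat w$ has almost the same law in the two cases. Let $\bar n=\lceil n(1-1/B)\rceil$. Draw $k^\circ\sim\mathrm{Bin}(\bar n,1/K)$ independently of everything else, and set $k=\min\{k^\circ,\lfloor100n/K\rfloor\}$. Write $\mathbb P_0$ for probability under the marked instance and $\mathbb P_1$ for probability under instance $k$ with this random $k$.

Let $\mathcal H$ consist of $\theta$, the private randomness, the pairs $(\iota_i,\zeta_i)_{i\le n}$, and the indices drawn before step $\tau$. By Step 4, $\mathcal H$ has the same law under $\mathbb P_0$ and $\mathbb P_1$. It determines $\mathcal E$ and is independent of the marks and of $k$. If $\tau=\infty$, it also determines the output.

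Condition on $\mathcal H$, on the event $\mathcal E\cap\{\tau<\infty\}$. From step $\tau$ on, each gradient is a function of the query point and the pair $(\zeta,I_W(\xi))$. This function is the same in all instances. Let $n_{\rm ord}$ be the number of ordinary examples in $S$. Let $k'$ be the number of examples in $S$ with $I_W=1$, all of which are ordinary. Given the instance and $S$, the pairs in later draws are independent, and their law is determined by $n_{\rm ord}$ and $k'$.

Under $\mathbb P_0$, the conditional law of $k'$ is $\mathrm{Bin}(n_{\rm ord},1/K)$. Under $\mathbb P_1$, we have $k'=k$, because $|W|\ge k$ and the identities are distinct. Couple the two binomial variables through common trials. Averaged over $\mathcal H$, the probability that the two values of $k'$ differ is at most
$$\frac{\mathbb E|n_{\rm ord}-\bar n|}{K}+\mathbb P(k\ne k^\circ)\le\frac{\sqrt{n/B}+1}{K}+0.01\le\sqrt\kappa+\kappa+0.01\le0.02.$$
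When they agree, the rest of the two runs can be coupled to coincide. Hence
$$\mathbb P_0(\mathcal E,\ |\hat w|\le2)+\mathbb P_1(\mathcal E,\ |\hat w|>2)\ge0.96.$$
One of these terms is at least $0.48$. Fixing suitable values of $\theta$ and $k$ gives an instance that satisfies (d). ∎

*Proof of Theorem 4.* For $\epsilon,\ell>0$, consider the rescaled loss
$$\tilde f(x;\xi)=\epsilon\ell\,f(x/\ell;\xi).\tag{12}$$
A heavy-ball method of resolution $Q$ run on $\tilde f$ induces one of resolution $Q\max\{1,\ell,\ell/\epsilon\}$ run on $f$. We apply Proposition 5 to the induced method.

Let $K$ be the least integer with $n\le\kappa K^{2+q/2}$, and put
$$B=K^{q/2},\qquad \epsilon=\frac{\min\{\sigma,\sqrt{L\Delta}\}}{C_*\sqrt K},\qquad \ell=\frac{C_*\epsilon}{L}.$$
Then (3) holds for small $c$ and large $n$. By (a) and (c), $\tilde f$ satisfies Assumptions 1 and 2. By (d), the expected population gradient norm is at least $\epsilon/5\asymp n^{-1/(q+4)}$. Finally, $1/(q+4)=(p-1)/(5p-4)$. ∎

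### 3.3 Applications to Clipped and Normalized SGD

Number the draws $m=1,2,\dots$, and let $E_m$ be the event that $i_m$ repeats an earlier index. Outside $E_m$, set $\xi'_m=\xi_{i_m}$. On $E_m$, let $\xi'_m$ be a new independent example from $\mathcal D$. The next lemma is a coupling form of the observation of Koren et al. (2022).

**Lemma 6.** The example $\xi'_m$ has law $\mathcal D$ and is independent of $(i_l,\xi_{i_l},\xi'_l)_{l<m}$. For every measurable $\varphi\ge0$,
$$\mathbb E\big[\mathbb 1_{E_m}\big(\varphi(\xi_{i_m})+\varphi(\xi'_m)\big)\big]\le\frac{2m}{n}\,\mathbb E\varphi(\xi).$$

*Proof.* Condition on the indices, which are independent of $S$. Then $\xi_{i_m}$ and $\xi'_m$ both have law $\mathcal D$, and $\xi'_m$ is independent of all examples used earlier. Also $\mathbb P(E_m)\le m/n$. ∎

**Lemma 7** (Hübler et al., 2025, Lemma 10). For $p\in(1,2]$, martingale differences $Y_j\in\mathbb R^d$ satisfy $\mathbb E\|\sum_jY_j\|^p\le2\sum_j\mathbb E\|Y_j\|^p$.

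In the next two theorems, $A(S)$ is uniform on $\{x_0,\dots,x_{T-1}\}$.

**Theorem 8.** Under Assumptions 1 and 2, normalized SGD (2) with $\gamma\ge2(\sqrt{2L\Delta}+L\eta T)$ satisfies
$$\mathbb E\|\nabla F(A(S))\|\le\frac{\Delta}{\eta T}+\frac{3L\eta}{1-\beta}+\frac{2\sqrt{2L\Delta}}{(1-\beta)T}+4\sigma\Big(\frac{1-\beta}{b}\Big)^{1/q}+\frac{4\sigma^p}{\gamma^{p-1}}+\frac{4bT}{n}(L\eta T+\sigma).$$

*Proof.* We have $\|x_t\|\le\eta T$ and $\|\nabla F(0)\|\le\sqrt{2L\Delta}$, so $\|\nabla F(x_t)\|\le\gamma/2$. For each draw, write
$$\mathrm{clip}_\gamma(\nabla f(x_t;\xi_{i_{t,j}}))=\nabla F(x_t)+Y_{t,j}+e_{t,j},\qquad Y_{t,j}=\nabla f(x_t;\xi'_{t,j})-\nabla F(x_t).$$
By Lemma 6, the $Y_{t,j}$ are martingale differences with $p$th moments at most $\sigma^p$.

Clipping changes $\nabla f(x_t;\xi'_{t,j})$ by at most $(\|Y_{t,j}\|-\gamma/2)_+\le2\gamma^{1-p}\|Y_{t,j}\|^p$. Moreover, clipping is $1$-Lipschitz, and
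$$\|\nabla f(x_t;\xi)-\nabla F(0)\|\le\varphi(\xi):=L\eta T+\|\nabla f(0;\xi)-\nabla F(0)\|.$$
Lemma 6 therefore gives
$$\mathbb E\|e_{t,j}\|\le2\sigma^p\gamma^{1-p}+\frac{2bT}n(L\eta T+\sigma).\tag{13}$$

Unrolling (2), we obtain
$$\begin{aligned}
m_t-\nabla F(x_t)={}&-\beta^{t+1}\nabla F(0)+\sum_{s=1}^t\beta^{t-s+1}\big(\nabla F(x_{s-1})-\nabla F(x_s)\big)\\
&+\sum_{s=0}^t\sum_{j=1}^b\frac{(1-\beta)\beta^{t-s}}{b}(Y_{s,j}+e_{s,j}).
\end{aligned}$$
Averaged over $t$, the first term has norm at most $\sqrt{2L\Delta}/((1-\beta)T)$. The second has norm at most $L\eta/(1-\beta)$. The weights in the third sum to at most $1$, and each is at most $(1-\beta)/b$. By Lemma 7, its martingale part has expected norm at most $2\sigma((1-\beta)/b)^{1/q}$. Its remaining part is bounded by (13).

Finally, smoothness and the triangle inequality give
$$F(x_{t+1})\le F(x_t)-\eta\|\nabla F(x_t)\|+2\eta\|m_t-\nabla F(x_t)\|+L\eta^2/2.$$
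Summing over $t$ and inserting the bounds above proves the theorem. ∎

For $0<\epsilon\le\min\{\sigma,\sqrt{L\Delta}\}$, put $K=\lceil L\Delta/\epsilon^2\rceil$ and $B=\lceil(\sigma/\epsilon)^q\rceil$.

**Theorem 9.** Let Assumptions 1 and 2 hold. There is an absolute constant $C_0$ such that, if
$$n\ge C_0\,KB\,(K+\sigma/\epsilon),\tag{14}$$
then clipped SGD (1) with $\eta=1/(6LB)$, $\gamma=16B\epsilon$ and $T=KB$ satisfies $\mathbb E\|\nabla F(A(S))\|\le C\epsilon$.

The proof is in Appendix A.

**Corollary 10.** Fix $p,L,\sigma,\Delta$. Consider clipped SGD, or normalized SGD with mini-batches, momentum, or clipped momentum. Among tunings of resolution at most $\exp(n^c)$, the best worst-case value of $\mathbb E\|\nabla F(A(S))\|$ under Assumptions 1 and 2, over all dimensions, is
$$\Theta\big(n^{-\frac{p-1}{5p-4}}\big).$$

*Proof.* Theorem 4 is the lower bound. Condition (14) holds for some $\epsilon\asymp n^{-1/(q+4)}$, which settles clipped SGD. For normalized SGD, take any $\gamma\in[(6K+B)\epsilon,\infty]$ and
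$$(b,\beta,\eta,T)=\Big(B,\,0,\,\frac\epsilon L,\,K\Big)\qquad\text{or}\qquad(b,\beta,\eta,T)=\Big(1,\,1-\frac1B,\,\frac{\epsilon}{LB},\,KB\Big).$$
Under (14), every term in Theorem 8 is at most $C\epsilon$. All these tunings have resolution polynomial in $n$. ∎

## 4 Population Bounds for the Nonsmooth Case

### 4.1 The Nonsmooth Problem Setting

We replace Assumption 2 by the following condition.

**Assumption 11.** Every $f(\cdot;\xi)$ is $L(\xi)$-Lipschitz, and $\mathbb EL(\xi)^p\le L^p$.

The Goldstein subdifferential $\partial_\delta F(x)$ is the convex hull of the Clarke subgradients of $F$ at points within distance $\delta$ of $x$. For $r>0$, let $F_r(x)=\mathbb E_uF(x+ru)$, with $u$ uniform on the unit ball. Then $F_r$ is continuously differentiable and $\nabla F_r(x)\in\partial_rF(x)$ (Lin et al., 2022). Also $\nabla F_r(x)=\mathbb E_{u,\xi}\nabla f(x+ru;\xi)$.

We study O2NC in the form used by Chen et al. (2026). It runs $M$ epochs of length $T$ and resets the increment $d_m$ to zero at the start of each epoch. At step $m$ it draws $s_m$ uniformly from $[0,1]$ and $u_m$ uniformly from the unit ball, and computes
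$$\begin{aligned}
z_m&=x_{m-1}+s_md_m,&g_m&=\nabla f(z_m+ru_m;\xi_{i_m}),\\
x_m&=x_{m-1}+d_m,&d_{m+1}&=\mathrm{clip}_{\rho/T}(d_m-\eta g_m).
\end{aligned}$$
The output is the average of the $z_m$ over a uniformly random epoch.

### 4.2 Lower Bound for the Nonsmooth Case

**Theorem 12.** Fix $p\in(1,2]$ and $L,\Delta,\delta>0$. There are $c,n_0>0$, depending only on these, with the following property. Let $n\ge n_0$, and let $A$ be either

1. a heavy-ball method of resolution at most $\exp(n^c)$ in dimension $d\ge Cn^2$, whose output is then moved arbitrarily by at most $\delta$; or
2. O2NC with $r\ge0$, $\rho\le\delta$ and $\max\{MT,1/\eta,T/\rho\}\le\exp(n^c)$.

Then some instance satisfying Assumptions 1 and 11 has
$$\mathbb E\operatorname{dist}\big(0,\partial_\delta F(A(S))\big)\ge c\,n^{-\frac{p-1}{3p-2}}.$$
In the second case, the dimension of the instance may depend on the tuning.

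*Proof.* Let $K$ be the least integer with $n\le\kappa K^{2+q}$. Apply Proposition 5 and the rescaling (12) with
$$B=K^q,\qquad \ell=8C_*\delta,\qquad \epsilon=\frac{\min\{L/2,\ \Delta/\ell\}}{C_*K}.$$
Condition (3) holds for small $c$ and large $n$. By (b) and (c), the rescaled instance satisfies Assumptions 11 and 1.

Its population gradient changes by at most $\epsilon/4$ over distance $2\delta$. With probability at least $2/5$, the gradient at the selected path point has norm at least $\epsilon/2$. On that event, every element of $\partial_\delta F(A(S))$ has norm at least $\epsilon/4$. Since $\epsilon\asymp n^{-1/(q+2)}$ and $1/(q+2)=(p-1)/(3p-2)$, the first case follows.

Next consider O2NC with $r=0$. Within an epoch, $d_{m+1}=\vartheta(d_m-\eta g_m)$ with $\vartheta\ge(1+\eta T\|g_m\|/\rho)^{-1}$, and $z_m\in[x_{m-1},x_m]$. The last gradient of each epoch is unused, so that draw can be deleted. What remains is a heavy-ball method of resolution $\max\{MT,1/\eta,T/\rho\}$. The output of O2NC is within $\rho$ of the starting point $\hat x$ of the chosen epoch, so the first case applies.

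For $r>0$, keep this instance, which uses $d_0$ coordinates, and add unused coordinates. Given $S$ and the other random choices, $\hat x$ is a continuous function of the first $d_0$ coordinates of $u_1,\dots,u_{MT}$. These tend to zero in probability as $d\to\infty$. For large $d$, we thus have $\|\nabla F(\hat x)\|\ge3\epsilon/8$ with probability at least $1/3$. On that event the distance in the theorem is at least $\epsilon/8$. ∎

### 4.3 Application to Online-to-Nonconvex Conversion

**Theorem 13.** Under Assumptions 1 and 11, O2NC with $r>0$ and $\eta=\rho/(LT^{1+1/p})$ satisfies
$$\mathbb E\operatorname{dist}\big(0,\partial_{r+\rho}F(A(S))\big)\le\frac{\Delta+rL}{\rho M}+\frac{7L}{T^{1/q}}+\frac{4LMT}{n}.$$

*Proof.* All sums below run over one epoch. We use the pathwise regret bound of Chen et al. (2026, Section 4.3), which follows Liu (2026). It states that, for every $w$ with $\|w\|\le\rho/T$,
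$$\sum_m\langle g_m,d_m-w\rangle\le\frac{\rho^2}{2\eta T^2}+2\Big(\frac\rho T\Big)^{2-p}\eta^{p-1}\sum_m\|g_m\|^p.$$
Since $\mathbb E\|g_m\|^p\le L^p$, the right side has mean at most $\frac52\rho LT^{-1/q}$.

Write $g_m=\nabla F_r(z_m)+Y_m+e_m$, where $Y_m=\nabla f(z_m+ru_m;\xi'_m)-\nabla F_r(z_m)$. By Lemma 6, the $Y_m$ are martingale differences, and
$$\mathbb E\|Y_m\|^p\le(2L)^p,\qquad \mathbb E\|e_m\|\le2LMT/n.$$
Let $\bar g=\frac1T\sum_m\nabla F_r(z_m)$, and take $w=-(\rho/T)\,\bar g/\|\bar g\|$, or $w=0$ if $\bar g=0$. Then
$$\rho\|\bar g\|=-\sum_m\langle\nabla F_r(z_m),d_m\rangle+\sum_m\langle g_m-Y_m-e_m,\,d_m-w\rangle.$$

Integrating over $s_m$ shows that the first term has the same mean as the decrease of $F_r$ over the epoch. Next, $\mathbb E\langle Y_m,d_m\rangle=0$, and Lemma 7 gives $\mathbb E\langle\sum_mY_m,w\rangle\le4\rho LT^{-1/q}$. The errors $e_m$ contribute at most $4\rho LMT/n$.

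Now average over the epochs, and use $F_r(0)-\inf F_r\le\Delta+rL$. This bounds the mean of $\|\bar g\|$ in the chosen epoch by the right side of the theorem. Every $z_m$ in that epoch is within $\rho$ of $A(S)$, so $\bar g\in\partial_{r+\rho}F(A(S))$. ∎

**Corollary 14.** Fix $p,L,\Delta,\delta$. Among the tunings of O2NC in Theorem 12, the best worst-case value of $\mathbb E\operatorname{dist}(0,\partial_\delta F(A(S)))$ under Assumptions 1 and 11, over all dimensions, is
$$\Theta\big(n^{-\frac{p-1}{3p-2}}\big).$$
It is attained by $r=\rho=\delta/2$, $M\asymp n^{\frac{p-1}{3p-2}}$ and $T\asymp n^{\frac{p}{3p-2}}$ in Theorem 13.

## 5 Conclusion

We determined the population rates of clipped SGD, normalized SGD and O2NC under sampling with replacement. In both settings, the training set must be larger than for a single pass by a factor equal to the number of descent stages. Adaptive stepsizes, momentum, batching and stopping rules do not remove this factor, while sampling without replacement does.

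The lower bounds use dimension at least of order $n^2$ and concern the methods of Definition 3. They do not cover coordinatewise preconditioning, variance reduction, or methods that inspect the indices. The rates in low dimension, and the rates for Adam-type methods, remain to be determined.

## Appendix A. Proof of Theorem 9

Let $\mathbb E_t$ condition on the indices and examples of Lemma 6 drawn before step $t$. Define
$$g_t=\mathrm{clip}_\gamma(\nabla f(x_t;\xi_{i_t})),\qquad g'_t=\mathrm{clip}_\gamma(\nabla f(x_t;\xi'_t)),\qquad h_t=\mathrm{clip}_\gamma(\nabla F(x_t)),$$
$$r_t=\mathbb E_t\|g_t-g'_t\|,\qquad P_t=\|\nabla F(x_t)\|\,\|h_t\|\ge\|h_t\|^2.$$
Write $\bar P=\frac1T\sum_t\mathbb EP_t$ and $\bar r=\frac1T\sum_t\mathbb Er_t^2$. Note that $\sigma^p\le B^{p-1}\epsilon^p$. If $C_0\ge32$, then $r_t\le2\gamma T/n\le\gamma/16$.

**Step 1: Bound the moments of the update.**

If $\|\nabla F(x_t)\|\le\gamma/2$, then $\|\mathbb E_tg'_t-h_t\|\le\sigma^p(\gamma/2)^{1-p}\le\epsilon$. Otherwise, since clipping is $1$-Lipschitz, this bias is at most $\sigma\le\gamma/16\le\|h_t\|/8$. Moreover,
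$$\mathbb E_t\|g'_t-h_t\|^2\le(2\gamma)^{2-p}\sigma^p\le32B\epsilon^2,\qquad \mathbb E_t\|g_t-g'_t\|^2\le2\gamma r_t\le16B(\epsilon^2+r_t^2).$$
Therefore
$$\|\mathbb E_tg_t-h_t\|\le\|h_t\|/8+\epsilon+r_t,\qquad \mathbb E_t\|g_t\|^2\le3P_t+CB(\epsilon^2+r_t^2).\tag{15}$$

**Step 2: Apply the descent inequality.**

We have $\|\nabla F(x_t)\|(\epsilon+r_t)\le P_t/8+4(\epsilon^2+r_t^2)$. When $\|\nabla F(x_t)\|\le\gamma$, this is Young's inequality. Otherwise it follows from $\epsilon+r_t\le\gamma/8$. Smoothness, (15) and $\eta=1/(6LB)$ now give
$$\mathbb E_tF(x_{t+1})\le F(x_t)-\frac\eta2P_t+C\eta(\epsilon^2+r_t^2).$$
Since $\Delta/(\eta T)\le6\epsilon^2$, summing yields
$$\bar P\le C(\epsilon^2+\bar r).\tag{16}$$

**Step 3: Bound the effect of repeated draws.**

Split $x_t=-\eta\sum_{s<t}g_s$ into its predictable and martingale parts. By (15), (16) and $B\le T$,
$$L^2\,\mathbb E\|x_t\|^2\le2L^2\eta^2\Big(T\sum_{s<T}\mathbb E\|\mathbb E_sg_s\|^2+\sum_{s<T}\mathbb E\|g_s\|^2\Big)\le CK^2(\epsilon^2+\bar r).$$
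Let $Z(\xi)=\min\{2\gamma,\|\nabla f(0;\xi)-\nabla F(0)\|\}$, and let $\mathcal I_t$ be the set of indices drawn before step $t$. On a repeat, $\|g_t-g'_t\|\le2L\|x_t\|+Z(\xi_{i_t})+Z(\xi'_t)$. Otherwise $g_t=g'_t$. Hence
$$r_t\le\frac Tn\big(2L\|x_t\|+\sigma\big)+\frac1n\sum_{i\in\mathcal I_t}Z(\xi_i).$$
Given the indices, the last sum has at most $T$ independent terms. Each has mean at most $\sigma$ and second moment at most $32B\epsilon^2$. It follows that
$$\bar r\le C\,\frac{T^2}{n^2}\big[K^2(\epsilon^2+\bar r)+\sigma^2\big].$$
For $C_0$ large enough, (14) implies $\bar r\le\epsilon^2$, and (16) gives $\bar P\le C\epsilon^2$. Finally, $\|\nabla F(x_t)\|\le\sqrt{P_t}+P_t/\gamma$, so
$$\mathbb E\|\nabla F(A(S))\|\le\sqrt{\bar P}+\bar P/\gamma\le C\epsilon.\qquad∎$$
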